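# Learning to Rank under Strategic Corruption with Private Costs: A Sharp Threshold and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Feng, and Chen showed that a learner can rank $N$ signal-inflating agents over $T$ periods with low regret when all agents pay the same unit cost for inflation. We determine how far this conclusion extends to unequal costs, and how much corruption it requires. We assume that rewards are smooth and strictly supermodular, that qualities and costs are independent private draws, and that agents see the current ranking before they inflate.

If the cost distribution has endpoints $c_L$ and $c_H$, then regret $o(NT)$ is attainable in an $o(1)$-equilibrium of a large market if and only if $c_H$ is at most an explicit threshold $c_*$. We also find the least mean corruption budget compatible with such regret. One model-free policy has an approximate equilibrium that attains both limits, with regret $\mathcal O(N)$. Under nondegeneracy conditions, and with atoms at the extreme costs, the behavior near these limits is cubic. Accepting regret $\rho NT$ saves $\Theta(\rho^{1/3})NT$ in corruption budgets, and just beyond the threshold the optimal regret is $\Theta((c_H-c_*)^3)NT$.

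*Key words:* sequential learning, ranking, strategic manipulation, private costs, approximate equilibrium, lower bounds

## 1. Introduction

We consider a learner who repeatedly assigns $N$ agents to ranked positions and observes noisy signals of their rewards. Each agent can buy a corruption budget in advance and spend it to inflate his own signals. An online marketplace whose sellers purchase fake orders is the leading example.

Li, Feng, and Chen (henceforth LFC) found that such manipulation can help the learner. They analyze Experiment-Then-Commit (ETC), which ranks agents by their total signals after a short trial. With mean reward $F(q,z)$ for quality $q$ at position $z$, and a common inflation cost $c$, their nonatomic equilibrium prescribes the per-period budget
$$\overline\pi(q)=\frac1c\int_0^qF_2(y,y)\,dy.$$
Better agents inflate more, and ETC has regret $\mathcal O(\min\{N\log T,N^3\})$.

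This regret is close to optimal, but two other features leave room for improvement. First, agents buy $\Theta(NT)$ units of corruption. Second, the argument uses the common cost, since a seller with cheap fake orders may otherwise outbid a better seller. We therefore ask: *how much cost heterogeneity can any ranking policy withstand, and how little corruption can it induce?*

### 1.1. Overview of Main Results

We study the independent-private-types version of the LFC market, described in Section 3. Costs range from $c_L$ to $c_H$. Both answers are expressed through
$$\beta_*(q)=\max_{0\le x\le q}\int_x^q\Big(\frac{F_2(y,y)}{c_L}-F_1(y,y)\Big)dy,\qquad c_*=\inf_{q:\,\beta_*(q)>0}\frac{F(q,q)-F(q,0)}{\beta_*(q)}.\tag{1}$$

1. *Lower bounds (Theorem 1).* If $c_H>c_*$, every policy has regret $\Omega(NT)$ in every $o(1)$-equilibrium. Regret $o(NT)$ also requires a mean per-period budget of at least $\int_0^1\beta_*-o(1)$. These bounds cover adaptive, randomized learners who know $F$ and the type distribution.

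2. *A matching policy (Theorem 2).* If $c_H\le c_*$, a deterministic policy that knows only $N$ and $T$ has an $o(1)$-equilibrium with regret $\mathcal O(N)$ and mean budget $\int_0^1\beta_*+o(1)$. Here $N,T\to\infty$ with $\log N=o(\sqrt T)$.

The threshold $c_*$ always exceeds $c_L$. By contrast, ETC with a short trial has linear regret under any cost heterogeneity when agents spend their budgets during the trial (Proposition 1). The budget saving can also be large. In LFC's numerical example, our policy lowers the mean budget from $2/3$ to $1/(2\sqrt T)$.

### 1.2. Further Analysis

Regret enters Theorem 1 through its cube root. Theorem 3 shows that this exponent is exact for both lower bounds, under nondegeneracy conditions and with atoms at the extreme costs. The construction exploits a particular feature of the LFC model: budgets are bought before positions are known. The learner occasionally gives an agent a slightly better position. This raises the cost of keeping up a false appearance, and an impostor must pay for that possibility in advance.

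## 2. Literature Review

*Learning from manipulated data.* Lykouris et al. (2018) and Golrezaei et al. (2023) study adversarial corruption, and Feng et al. (2020) study strategic arms with given budgets. LFC make budgets endogenous. Their universal lower bound is $\Omega(N)$ and comes from the first period. Our lower bounds come from incentives and have order $NT$. Permanent punishment after a failed statistical check appears, for example, in Kleine Buening et al. (2024).

*Costly falsification.* The closest static models are those of Li and Qiu (2023, 2026) and Perez-Richet and Skreta (2024), in the tradition of Lacker and Weinberg (1989). They study mechanisms that request costly signals and punish noncompliance. Li and Qiu (2026) use a linear inflation cost with a common coefficient, and the approval problem of Perez-Richet and Skreta takes gaming ability as known. Our $\beta_*$ is an analogue of the least-cost schedules obtained from upward incentive constraints in this literature, and the underlying envelope reasoning goes back to Myerson (1981). We add the threshold for private costs, quantitative bounds for all dynamic policies, a model-free implementation, and the cubic rates.

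Frankel and Kartik (2019) show how private gaming ability muddles information. Frankel and Kartik (2026) quantify waste in separating equilibria, and Whitmeyer (2026) finds gains from pooling the lowest types.

*Contests and peer comparison.* Olszewski and Siegel (2016) approximate large contests by single-agent mechanisms. Our policy borrows the use of a peer as a benchmark from Shleifer (1985). It also uses the fact that signals cannot be deflated, a form of partial verification in the sense of Green and Laffont (1986).

## 3. Model and ETC under Private Costs

### 3.1. Problem Setup

Each of $N\ge2$ agents privately knows his type $(q^i,c^i)$. Qualities $q^i$ are uniform on $[0,1]$. Costs $c^i$ have a law $\nu$ whose support has minimum $c_L>0$ and maximum $c_H<\infty$. All these variables are independent, and agents know $F$ and $\nu$.

The learner commits to a policy. Agent $i$ then buys a budget $B^i\ge0$ at cost $c^iB^i$. In period $t=1,\dots,T$, the learner displays a bijection $\sigma_t$ from the agents to $\{0,\frac1{N-1},\dots,1\}$, chosen from past signals and possibly at random. Agent $i$ sees $\sigma_t$ and the past rankings and signals. He chooses $b_t^i\ge0$ subject to $\sum_tb_t^i\le B^i$, and the learner observes
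$$D_t^i=F(q^i,\sigma_t(i))+b_t^i+\epsilon_t^i.$$
The noise terms are i.i.d., independent of types, centered, and sub-Gaussian with variance proxy $\eta^2$.

Agent $i$'s payoff is $\frac1T\big(\sum_tF(q^i,\sigma_t(i))-c^iB^i\big)$. A profile of measurable, possibly randomized strategies is an *$\varepsilon$-equilibrium* if no type of any agent can raise his expected payoff by more than $\varepsilon$.

Let $\sigma_*$ rank agents by quality. Regret, normalized regret, and mean budget are
$$\mathcal R_T=\mathbb E\sum_{t,i}\big[F(q^i,\sigma_*(i))-F(q^i,\sigma_t(i))\big],\qquad \rho=\frac{\mathcal R_T}{NT},\qquad \mathcal B=\frac{\mathbb E\sum_iB^i}{NT}.$$

All limits are taken along a fixed sequence with $N,T\to\infty$ and $\log N=o(\sqrt T)$.

**Definition 1.** A pair $(\rho_0,\mathcal B_0)$ is *attainable* if some policies and $o(1)$-equilibria satisfy $\limsup\rho\le\rho_0$ and $\limsup\mathcal B\le\mathcal B_0$. The market is *learnable* if some pair $(0,\mathcal B_0)$ is attainable.

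**Remark 1.** Besides allowing unequal costs, we depart from LFC's information structure in two ways, and our lower bounds use both. First, we draw private qualities from their limiting uniform distribution, whereas they use a fixed grid. Second, our agents see the current ranking. LFC's rankings are determined by the public history, but their formal private histories list only past rankings.

### 3.2. Assumptions and the Critical Cost

The following assumption holds throughout. Subscripts denote partial derivatives.

**Assumption 1.** *The function $F:[0,1]^2\to[0,\infty)$ is twice continuously differentiable, with $F_1>0$, $F_2\ge0$, and $F_{12}>0$.*

Write $G(q,z)=F(q,z)-F(q,0)$ and $G(q)=G(q,q)$. Thus $G(q)$ is what an agent loses when moved from his correct position to the bottom. It is increasing, and positive for $q>0$. Define
$$g_c(y)=\frac{F_2(y,y)}c-F_1(y,y),\qquad\beta_c(q)=\max_{0\le x\le q}\int_x^qg_c(y)\,dy.$$
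Then $\beta_*=\beta_{c_L}$, and $c_*$ is given by (1), with $\inf\emptyset=\infty$.

Since $F_1$ is bounded away from zero, there is $\lambda\in[0,1)$ with $c_Lg_{c_L}(y)\le\lambda F_2(y,y)$ for all $y$. Supermodularity then gives $c_L\beta_*\le\lambda G$, so $c_*>c_L$. Moreover, $c_*=\infty$ exactly when $F_2\le c_LF_1$ along the diagonal.

### 3.3. The Experiment-Then-Commit Policy

ETC rotates the ranking for $\tau$ periods and then commits to the order of total signals. LFC analyze profiles in which budgets are exhausted during the rotation.

**Proposition 1. (ETC with unequal costs)** *Suppose $c_L<c_H$ and the learner uses ETC with $\tau=o(T)$. In every sequence of $o(1)$-equilibria in which budgets are exhausted during experimentation, $\liminf\rho>0$.*

All proofs are in the Appendix.

## 4. Lower Bounds for Arbitrary Policies

**Theorem 1. (Limits on corruption and cost heterogeneity)** *Let $\mu>0$ and $c_1,c_2\in[c_L,c_H]$ satisfy $\nu([c_L,c_1])\ge\mu$ and $\nu([c_2,c_H])\ge\mu$. For all $N\ge2$ and $T\ge1$, every policy and every $\varepsilon$-equilibrium satisfy*
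$$\int_0^1\beta_{c_1}(q)\,dq-\mathcal B\le C\big(\rho^{1/3}+\varepsilon^{1/2}+N^{-1/3}\big),\tag{2}$$
$$\max_{q\in[0,1]}\Big\{\beta_{c_1}(q)-\frac{G(q)}{c_2}\Big\}\le C\big(\rho^{1/3}+\varepsilon^{1/2}+N^{-1/3}\big).\tag{3}$$
*The constant $C$ depends only on $F$, $\mu$, $c_L$, and an upper bound on $c_H$.*

*Key intuition.* A low-cost agent who imitates a quality higher by $\delta$ gains about $F_2\delta$ per period. He must buy the other type's budget, plus about $F_1\delta$ per period to cover the difference in rewards. To deter him, budgets must rise with quality at rate at least $g_{c_L}$. The smallest nonnegative schedule with this property is $\beta_*$.

High-cost agents cannot be offered a smaller budget, because low-cost agents of the same quality would copy them. A high-cost agent can also buy nothing and accept the bottom position. He prefers to do so once $c_H\beta_*(q)>G(q)$.

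## 5. Performance Guarantees for a Model-Free Policy

### 5.1. The Sort-Then-Compare Policy

The policy reads the first signal as a declaration of quality. It then requires each agent's signals to track those of a neighbor. Set
$$h=\frac{\log^2N}{N}+\frac{\log(NT)}{\sqrt T},\qquad\gamma=h\log(1/h).$$

**Algorithm 1: Sort-Then-Compare (STC)**

- *Phase 1 (Sorting).* Display a fixed ranking in period 1. Agent $i$'s *declaration* is $D_1^i/\sqrt T$, clipped to $[0,1]$. Sort agents by declaration, breaking ties by index, and pair consecutive agents from the top. If $N$ is odd, the unpaired agent stays last in all later periods. A pair is *monitored* if its declarations differ by at most $h$.
- *Phase 2 (Comparison).* From period 2 on, display this order. After each period $t\ge2$, *flag* every monitored pair $\{i,j\}$ for which $\big|\sum_{s=2}^t(D_s^i-D_s^j)\big|>\gamma T$. Move flagged pairs permanently below all unflagged pairs.

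For a schedule $\beta\ge0$, the *$\beta$-profile* is as follows. An agent of quality $q$ buys $\sqrt Tq+T\beta(q)$. He spends $\sqrt Tq$ in period 1 and $T\beta(q)$ in period 2, whatever his cost.

### 5.2. Equilibrium and Regret Guarantees

**Theorem 2. (Performance of STC)** *Suppose $c_H\le c_*$. There are $C,h_0>0$, depending only on $F,c_L,c_H,\eta$, such that for $h\le h_0$ the $\beta_*$-profile is a $C\sqrt\gamma$-equilibrium under STC, with*
$$\mathcal R_T\le CN,\qquad\mathcal B=\int_0^1\beta_*(q)\,dq+\frac1{2\sqrt T}.$$

The regret order is optimal, because every policy loses $\Omega(N)$ in the first period.

It matters that the comparison is two-sided. A high-cost agent would like to declare a lower quality and buy a smaller budget. His true rewards would then outrun his partner's, and he has no way to hide them. Apart from negligible deviations, he must either follow the schedule or go to the bottom.

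**Corollary 1. (Sharp threshold)** *The market is learnable if and only if $c_H\le c_*$. In that case, $(0,\mathcal B_0)$ is attainable if and only if $\mathcal B_0\ge\int_0^1\beta_*$. If $c_H>c_*$, then $\liminf\rho$ is bounded away from zero, uniformly over policies and $o(1)$-equilibria.*

**Example 1.** LFC's numerical specification is $F(q,z)=(1+q)(1+z)$. Here
$$\beta_*(q)=(1-c_L)_+\,\frac{q^2+2q}{2c_L},\qquad c_*=\frac{c_L}{(1-c_L)_+}.$$
With a common cost $c$, the necessary budget is the fraction $(1-c)_+$ of $\overline\pi$. At their value $c=1$ it is zero, whereas $\int_0^1\overline\pi=2/3$.

**Example 2.** Let $F(q,z)=q(1+z)$ and $c_L<1/2$. With $y_0=c_L/(1-c_L)$, we have $\beta_*(q)=(q-y_0)_+^2/(2y_0)$ and $G(q)=q^2$. Hence
$$\frac{c_*}{c_L}=\frac{2(1-c_L)}{(1-2c_L)^2}.$$
At $c_L=1/4$, costs may differ by a factor of six and no more. As manipulation becomes cheap, the critical factor tends to two.

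## 6. Further Analysis: The Cube-Root Law

Let $\mathcal B_*(\rho_0)$ be the infimum of the budgets attainable with regret $\rho_0$. Let $\rho_*$ be the infimum of all attainable regrets.

**Theorem 3. (Exact rates)** *Fix $F$ and $c_L$ with $c_*<\infty$.*

*(i) Suppose $c_H<c_*$ and $\nu(\{c_L\})>0$, as is the case with a common cost. Then, as $\rho_0\downarrow0$,*
$$\int_0^1\beta_*(q)\,dq-\mathcal B_*(\rho_0)=\Theta(\rho_0^{1/3}).$$

*(ii) Suppose $\limsup_{q\downarrow0}\beta_*(q)/G(q)<1/c_*$, and fix $\mu>0$. Uniformly over laws $\nu$ with mass at least $\mu$ at each of $c_L$ and $c_H$,*
$$\rho_*=\Theta\big((c_H-c_*)^3\big)\qquad\text{as }c_H\downarrow c_*.$$

The condition in (ii) holds whenever $F_2(0,0)<c_LF_1(0,0)$, since $\beta_*$ then vanishes near zero. It holds in Example 2 and fails in Example 1.

The upper bounds use *audited STC*. Its parameters are a probability $p$ and a smooth increasing diffeomorphism $\psi$ of $[0,1]$. After period 1, each pair is audited independently with probability $p$. A pair whose smaller declaration is $y$ receives the key $\psi(y)$ if audited and $y$ otherwise. Pairs are re-sorted by key, keeping their order in ties, and Phase 2 proceeds as before. Unlike STC, this policy is randomized and is tuned to the model.

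*Key intuition.* Promoting a fraction of order $\delta$ of the agents by a distance $\delta$ causes normalized regret of order $\delta^3$. By supermodularity, a promotion makes imitation more expensive by a relative amount of order $\delta$. An agent who overstates his quality by less than $\delta$ prefers to buy enough for the promoted position, so he pays this premium even when he is not promoted. Larger overstatements are already unprofitable by a margin. The learner can therefore lower the required budgets by order $\delta$.

## 7. Concluding Remarks

With private costs, the right ranking can be learned exactly when the highest-cost agents are willing to buy the budgets that deter the lowest-cost agents. Our lower bounds apply to every approximate equilibrium. Our upper bounds, like those of LFC, exhibit one, and our equilibrium error decays more slowly than theirs. We have not determined whether the same threshold can be achieved in all equilibria of a single policy, or the value of $\rho_*$ far beyond the threshold.

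## References

Feng, Z., D. Parkes, H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*.

Frankel, A., N. Kartik. 2019. Muddled information. *Journal of Political Economy* **127**(4).

Frankel, A., N. Kartik. 2026. How wasteful is signaling? arXiv:2601.14454.

Golrezaei, N., V. Manshadi, J. Schneider, S. Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71**(4).

Green, J., J.-J. Laffont. 1986. Partially verifiable information and mechanism design. *Review of Economic Studies* **53**(3).

Kleine Buening, T., A. Saha, C. Dimitrakakis, H. Xu. 2024. Strategic linear contextual bandits. *NeurIPS*.

Lacker, J., J. Weinberg. 1989. Optimal contracts under costly state falsification. *Journal of Political Economy* **97**(6).

Li, Q., Y. Feng, H. Chen. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

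Li, Y., X. Qiu. 2023. Mechanism design under costly signaling: The value of non-coordination. arXiv:2302.09168.

Li, Y., X. Qiu. 2026. Allocating resources under strategic misrepresentation. arXiv:2603.04173.

Lykouris, T., V. Mirrokni, R. Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**(3).

Myerson, R. 1981. Optimal auction design. *Mathematics of Operations Research* **6**(1).

Olszewski, W., R. Siegel. 2016. Large contests. *Econometrica* **84**(2).

Perez-Richet, E., V. Skreta. 2024. Score-based mechanisms. arXiv:2403.08031.

Shleifer, A. 1985. A theory of yardstick competition. *RAND Journal of Economics* **16**(3).

Whitmeyer, M. 2026. Labels. arXiv:2606.26064.

# Appendix

Let $m=\min F_{12}$, $M=\max F_{12}$, and $f=\min F_1$. Let $L$ bound $F$, $F_1$, and $F_2$. Constants $C$ may change from line to line and never depend on $N$ or $T$.

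## A. Preliminaries and Analysis of ETC

Fix a policy and a strategy profile. Conditional on agent $i$ having type $(q,c)$, consider the expectations of
$$\frac1T\sum_tF(q,\sigma_t(i)),\qquad\frac{B^i}T,\qquad\frac1T\sum_t(\sigma_t(i)-q)^2.$$
Denote their averages over $i$ by $W(q,c)$, $\bar b(q,c)$, and $V(q,c)$. Put $U=W-c\bar b$ and $\bar V=\iint V\,dq\,d\nu$. For every $\delta>0$,
$$|W(q,c)-F(q,q)|\le L\sqrt{V(q,c)}\le L\big(\delta+V(q,c)/\delta\big).\tag{4}$$

**Lemma 1.** *Let $\Lambda(\sigma)$ be $\frac1{N-1}\sum|q^i-q^j|$, summed over pairs that $\sigma$ orders incorrectly. The one-period loss of $\sigma$ relative to $\sigma_*$ lies between $m\Lambda(\sigma)$ and $M\Lambda(\sigma)$. Moreover,*
$$\frac{2\rho}M\le\bar V-\frac1{6(N-1)}\le\frac{2\rho}m.$$

**Proof.** Sort $\sigma$ by swapping adjacent, incorrectly ordered agents. Each incorrectly ordered pair is swapped exactly once. The swap gains the integral of $F_{12}$ over a rectangle of area $|q^i-q^j|/(N-1)$, which proves the first claim.

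Applying the same computation to the function $qz$ gives
$$2\Lambda(\sigma)=2\sum_iq^i(\sigma_*(i)-\sigma(i))=\sum_i(\sigma(i)-q^i)^2-\sum_i(\sigma_*(i)-q^i)^2.$$
Given $q^i$, the variable $(N-1)\sigma_*(i)$ is binomial with parameters $N-1$ and $q^i$. Hence $\mathbb E(\sigma_*(i)-q^i)^2=1/(6(N-1))$. Take expectations and average over periods. ∎

The first ranking is independent of the types, so Lemma 1 also gives $\mathcal R_T\ge mN/12$ for every policy.

**Proof of Proposition 1.** Suppose $\rho\to0$ along a subsequence. By Lemma 1, $V\to0$ almost everywhere along a further subsequence. Since $\nu$ is nondegenerate, there are costs $c<c'$ in its support for which $V(q,c)$ and $V(q,c')$ tend to zero for almost every $q$. Pick two such qualities $0<q<q'$.

Any type can buy another type's budget plus $\tau L$ and spend it during experimentation. His opponents' total signals are unaffected, so his committed position is at least that of the other type. Apply this in both directions between $(q,c)$ and $(q',c')$, and average over agents:
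$$\frac{F(q,q')-F(q,q)}c-o(1)\le\bar b(q',c')-\bar b(q,c)\le\frac{F(q',q')-F(q',q)}{c'}+o(1).$$
Pass to the limit in the outer terms, divide by $q'-q$, and let $q'\downarrow q$. We obtain $F_2(q,q)/c\le F_2(q,q)/c'$. This contradicts $F_2(q,q)\ge mq>0$. ∎

## B. The Lower Bounds (Theorem 1)

**Lemma 2. (Imitation with a finite reserve)** *In an $\varepsilon$-equilibrium, for $c$ in the support of $\nu$ and $0\le q<q'=q+\delta\le1$,*
$$U(q',c)-U(q,c)\le(1+c)\int_q^{q'}F_1(y,y)\,dy+C\Big(\delta^2+\frac{V(q',c)}\delta\Big)+\varepsilon.$$

**Proof.** Put $\Delta(z)=F(q',z)-F(q,z)$. Then
$$\Delta(z)\ge f\delta,\qquad|\Delta(z)-\Delta(q')|\le M\delta|z-q'|.$$

Let agent $i$ of type $(q,c)$ deviate as follows. He draws a budget as type $(q',c)$ would, and buys an additional reserve $T(\Delta(q')+M\delta^2)$. He simulates the strategy of type $(q',c)$ and, at position $z$, adds $\Delta(z)$ from the reserve. He stops inflating in the first period $t_0$ in which the reserve is insufficient. Set $t_0=T$ if this never happens.

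Couple this play with the equilibrium play of type $(q',c)$, using the same opponents, noise, and randomization. Let $z_t$ be the agent's positions in the latter play, and put $A=\frac1T\sum_t|z_t-q'|$. Signals agree before $t_0$, so positions agree through $t_0$.

If the reserve is insufficient at $t_0$, then
$$t_0\Delta(q')+M\delta TA>T(\Delta(q')+M\delta^2).$$
In all cases, therefore,
$$\frac{T-t_0}T\le\frac Mf(A-\delta)_+\le\frac{MA^2}{4f\delta}.$$
The deviator's average reward is thus at least
$$\frac1T\sum_tF(q',z_t)-\Delta(q')-M\delta A-\frac{LMA^2}{4f\delta}.$$
His normalized cost exceeds that of type $(q',c)$ by $c(\Delta(q')+M\delta^2)$.

Apply the equilibrium inequality and average over $i$. The average of $\mathbb EA^2$ is at most $V(q',c)$. The lemma follows from $\delta A\le\delta^2+A^2/\delta$ and $\Delta(q')\le\int_q^{q'}F_1(y,y)\,dy+M\delta^2$. ∎

**Proof of Theorem 1.** Put $\delta=\rho^{1/3}+\varepsilon^{1/2}+N^{-1/3}$. We may assume $\delta\le1/2$, since otherwise a large $C$ suffices. We have $\varepsilon\le\delta^2$, and Lemma 1 gives $\bar V\le C\delta^3$.

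Choose $c\le c_1$ and $c'\ge c_2$ in the support of $\nu$ such that $\int V(q,c)\,dq$ and $\int V(q,c')\,dq$ are at most $\bar V/\mu$. Define
$$S(q)=\sum_{y\in(q+\delta\mathbb Z)\cap[0,1]}V(y,c).$$
The integral of $S$ over any interval of length $\delta$ equals $\int_0^1V(y,c)\,dy\le C\delta^3$. In particular, $\int_0^1S\le C\delta^2$.

*Step 1: Budgets of low-cost agents.* Fix $q$, and let $x_0$ attain the maximum defining $\beta_c(q)$. Let $x$ be the smallest point of $q+\delta\mathbb Z$ in $[x_0,q]$. Summing Lemma 2 over the at most $1/\delta$ steps from $x$ to $q$ gives
$$U(q,c)-U(x,c)\le(1+c)\int_x^qF_1(y,y)\,dy+C(\delta+S(q)/\delta).$$
Now use $U(x,c)\le W(x,c)$, inequality (4) at both endpoints, and
$$F(q,q)-F(x,x)=\int_x^q(F_1+F_2)(y,y)\,dy.$$
This yields $\bar b(q,c)\ge\int_x^qg_c-C(\delta+S(q)/\delta)$. Since $x-x_0<\delta$ and $\beta_c\ge\beta_{c_1}$, we may replace the integral by $\beta_{c_1}(q)$ after increasing $C$.

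*Step 2: Budgets of all agents.* Type $(q,c)$ can copy any type $(q,\tilde c)$ exactly, so $U(q,c)\ge W(q,\tilde c)-c\bar b(q,\tilde c)-\varepsilon$. With (4) and Step 1, this gives
$$\bar b(q,\tilde c)\ge\beta_{c_1}(q)-C\Big(\delta+\frac{S(q)+V(q,\tilde c)}\delta\Big).\tag{5}$$
Integrating over $q$ and $\tilde c$ proves (2).

*Step 3: The option of buying nothing.* A zero budget guarantees $F(q,0)$, so $U(q,c')\ge F(q,0)-\varepsilon$. By (4),
$$\bar b(q,c')\le G(q)/c_2+C\big(\delta+V(q,c')/\delta\big).$$
Combining this with (5),
$$\beta_{c_1}(q)-\frac{G(q)}{c_2}\le C\Big(\delta+\frac{S(q)+V(q,c')}\delta\Big).$$
Average over a subinterval of $[0,1]$ of length $\delta$ that contains a maximizer of the left side. The right side averages to at most $C\delta$, and the left side is $C$-Lipschitz. This proves (3). ∎

## C. Analysis of STC (Theorem 2)

We treat STC and audited STC together. The former has $p=0$ and $\psi=\mathrm{id}$. Let $p_0=1-p$ and $p_1=p$, and define
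$$\zeta_0(x)=(1-p)x+p\psi^{-1}(x),\qquad\zeta_1(x)=(1-p)\psi(x)+px.$$
These will be the limiting positions of an unaudited and an audited agent who declares $x$.

Fix a Lipschitz schedule $\beta\ge0$. For $x>q$ and $r\ge0$, put
$$d_k=F(x,\zeta_k(x))-F(q,\zeta_k(x)),$$
$$u_c(q)=\sum_kp_kG(q,\zeta_k(q))-c\beta(q),$$
$$u_c(q,x,r)=\sum_kp_kG(q,\zeta_k(x))\min\{1,r/d_k\}-c(\beta(x)+r).$$
The last expression is the limiting payoff, net of $F(q,0)$, from declaring $x$ and imitating until a reserve $rT$ runs out. Consider two conditions, each required for all $c\in[c_L,c_H]$ and $q\in[0,1]$:

- **(P)** $u_c(q)\ge0$.
- **(I)** $u_c(q,x,r)\le u_c(q)$ for all $x\in(q,1]$ and $r\ge0$.

**Lemma 3. (From the limit to the finite market)** *Suppose (P) and (I) hold. For small $h$, the $\beta$-profile is a $C\sqrt\gamma$-equilibrium, and*
$$\limsup\rho\le\frac M2\sum_kp_k\int_0^1(\zeta_k(q)-q)^2\,dq.$$
*If $p=0$, then $\mathcal R_T\le CN$. Here the constants may also depend on $\beta$, $p$, $\psi$, and $\eta$.*

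**Proof.** Fix agent $i$ of type $(q,c)$, and let all others follow the profile. Condition on his private randomization. His budget $T\hat b$ and first inflation $b_1^i$ are then fixed. Define his *target* $x=\min\{1,b_1^i/\sqrt T\}$. The target of a follower is his quality.

*Step 1: A good event.* Put $\ell=2\eta\sqrt{\log(NT)}$. Let $E_1$ be the event that $|\epsilon_1^j|\le\ell$ and $|\sum_{s=2}^t\epsilon_s^j|\le\ell\sqrt T$ for all $j$ and $t$. The sub-Gaussian tail bound and a union bound give $\mathbb P(E_1^c)\le2/(NT)$.

For small $h$, we have $(L+\ell)/\sqrt T\le h/8$. On $E_1$, every declaration is then within $h/8$ of its target. Two followers in a monitored pair have qualities within $2h$ and hold adjacent positions. Their cumulative signals from period 2 differ by at most $ChT<\gamma T$. Thus no pair of followers is flagged on $E_1$.

Let $E_2$ be the event that every subinterval of $[0,1]$ of length $h/4$ contains some $q^j$ with $j\ne i$. Partitioning $[0,1]$ into $\lceil8/h\rceil$ equal cells gives
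$$\mathbb P(E_2^c)\le(9/h)e^{-(N-1)h/9}\le C/N.$$
On $E=E_1\cap E_2$, consecutive declarations differ by at most $h$, so every pair is monitored. Also, $i$ can be unpaired on $E$ only if $x\le h$. Finally, $\mathbb P(E^c)\le Ch$.

*Step 2: The initial position.* Let $Z=\sigma_2(i)$. Let $k$ indicate whether $i$'s pair is audited, using a dummy coin if he is unpaired. Then $k$ is independent of types and noise. We claim that
$$\mathbb E\big[(Z-\zeta_k(x))^2\mathbf 1_E\big]\le Ch.\tag{6}$$
If $i$ is unpaired, then $Z=0$ and $\zeta_k(x)\le Ch$ on $E$. Otherwise, condition on types and noise in $E$, and on $k$. The other audit coins are independent, so $Z$ has conditional variance at most $C/N$.

Write $\psi_0=\mathrm{id}$ and $\psi_1=\psi$. Consider an agent $j$ in another pair, with audit coin $l$. He lies below $i$ if $q^j<\psi_l^{-1}(\psi_k(x))-Ch$, and above $i$ if $q^j>\psi_l^{-1}(\psi_k(x))+Ch$. The conditional mean of $Z$ is therefore within $C(h+\kappa)$ of
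$$\sum_lp_l\psi_l^{-1}(\psi_k(x))=\zeta_k(x).$$
Here $\kappa$ is the sup distance between the empirical distribution function of the other qualities and the uniform one. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\kappa>v)\le2e^{-2(N-1)v^2}$. Thus $\mathbb E\kappa^2\le1/(N-1)$, which proves (6).

If $i$ follows the profile, he keeps position $Z$ on $E$. His expected payoff is then at least
$$F(q,0)+u_c(q)-C\sqrt h.\tag{7}$$

*Step 3: Arbitrary deviations.* Let $n=\theta T$ be the number of periods $t\ge2$ in which $i$ is displayed in an unflagged pair. On $E$, he holds position $Z$ in these periods. In the other periods after the first, his position is at most $2/(N-1)$. By (6), his expected payoff is at most
$$F(q,0)+\mathbb E\big[\theta\,G(q,\zeta_k(x))\mathbf 1_E\big]-c\hat b+C\sqrt h.\tag{8}$$

Work on $E$. If $n\ge2$, he passes the comparisons after periods $2,\dots,n$. His partner's quality is within $2h$ of $x$, so
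$$\Big|\frac1T\sum_{s=2}^tb_s^i-\beta(x)-\frac tT\big(F(x,Z)-F(q,Z)\big)\Big|\le C_0\gamma\qquad(2\le t\le n).\tag{9}$$
Take $C_0$ large enough that $2L/T\le C_0\gamma$, and set $r=\hat b-\beta(x)+2C_0\gamma$. Both $x$ and $r$ are deterministic. There are four cases.

- *Case $r<0$.* Inequality (9) cannot hold at $t=2$, so $\theta\le1/T$.
- *Case $r\ge0$ and $x<q-\sqrt\gamma$.* If $n\ge2$, compare (9) at $t=2$ and $t=n$. Inflation is nonnegative, so $(\theta-2/T)f\sqrt\gamma\le2C_0\gamma$. Thus $\theta\le C\sqrt\gamma$.
- *Case $r\ge0$ and $q-\sqrt\gamma\le x\le q$.* By $\theta\le1$ and Lipschitz continuity, (8) is at most $F(q,0)+u_c(q)+C\sqrt\gamma$.
- *Case $r\ge0$ and $x>q$.* If $n\ge2$, then (9) gives $\theta(F(x,Z)-F(q,Z))\le r$. The factor multiplying $\theta$ is within $M(x-q)|Z-\zeta_k(x)|$ of $d_k$, and $d_k\ge f(x-q)$. Hence, for every $n$,
$$\theta\le\min\{1,r/d_k\}+(M/f)|Z-\zeta_k(x)|+1/T.$$
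By (6), expression (8) is at most $F(q,0)+u_c(q,x,r)+C\sqrt\gamma$.

Use (P) in the first two cases and (I) in the last. In every case, the deviation earns at most $F(q,0)+u_c(q)+C\sqrt\gamma$. Comparison with (7) proves the equilibrium claim.

*Step 4: Regret.* When everyone follows the profile, (6) gives $\bar V\to\sum_kp_k\int(\zeta_k(q)-q)^2dq$. Lemma 1 yields the bound on $\limsup\rho$.

Now let $p=0$. Period 1 and the event $E_1^c$ contribute at most $LN+2L$ to regret. On $E_1$, all later rankings are the declaration order. This order can misrank $j$ and $j'$ only if
$$|q^j-q^{j'}|\le\xi:=\big(2L+|\epsilon_1^j|+|\epsilon_1^{j'}|\big)/\sqrt T.$$
The variable $|q^j-q^{j'}|$ has density at most $2$ and is independent of $\xi$. The pair's expected contribution to $(N-1)\Lambda$ is thus at most $\mathbb E\xi^2\le C/T$. By Lemma 1, each later period costs at most $CN/T$. ∎

We will use one more inequality. Write $g=g_{c_L}$ and $d=F(x,x)-F(q,x)=\int_q^xF_1(y,x)\,dy$. For $q\le y\le x$, we have $F_2(y,y)\ge F_2(q,y)$ and $F_1(y,x)-F_1(y,y)\ge m(x-y)$. Therefore
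$$\int_q^xg+d\ge\frac{F(q,x)-F(q,q)}{c_L}+\frac m2(x-q)^2.\tag{10}$$

**Proof of Theorem 2.** Take $p=0$ and $\beta=\beta_*$. Condition (P) is the assumption $c_H\le c_*$.

The function $u_c(q,x,\cdot)$ is linear on $[0,d]$ and decreasing afterward. At $r=0$ it is nonpositive, hence at most $u_c(q)$. The definition of $\beta_*$ gives $\beta_*(x)-\beta_*(q)\ge\int_q^xg$. By (10) and $c\ge c_L$,
$$c\big(\beta_*(x)-\beta_*(q)+d\big)\ge F(q,x)-F(q,q).$$
This says that $u_c(q,x,d)\le u_c(q)$. Thus (I) holds, and Lemma 3 applies. The formula for $\mathcal B$ follows from the definition of the profile. ∎

**Proof of Corollary 1.** Theorem 2 gives the attainability statements.

For the converse statements, apply Theorem 1 with $c_1$ close to $c_L$ and $c_2$ close to $c_H$. A positive $\mu$ exists because both endpoints are in the support, and $\beta_{c_1}\to\beta_*$ uniformly as $c_1\to c_L$. If $\rho\to0$, then (2) gives $\liminf\mathcal B\ge\int\beta_*$. If $c_H>c_*$, we can fix $c_1,c_2$ so that the left side of (3) is positive. This bounds $\liminf\rho$ away from zero. ∎

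## D. The Cube-Root Law (Theorem 3)

**Lemma 4. (Audits lower the required budget)** *Suppose $c_*<\infty$. Fix $v>0$, an upper bound $\bar c$ on $c_H$, and $0<\alpha\le\min\{1/16,\ v/(16\|g\|_\infty)\}$. Put $a=mv/(4\|g\|_\infty)$. For all small $\delta>0$, there are audit parameters and a Lipschitz schedule $\beta^\delta\ge0$ with the following properties.*

*(a) Condition (P) implies (I), and $\sum_kp_k\int(\zeta_k(q)-q)^2dq\le C\delta^3$.*

*(b) For $q\le\alpha$, $u_c(q)=G(q)-c\beta_*(q)$. For all $q$, $u_c(q)\ge G(q)-c\beta^\delta(q)-C\delta^2$.*

*(c) $\beta^\delta\le\beta_*+C\delta^2$ and $\beta^\delta\le\max\{v,\beta_*-a\delta\}+C\delta^2$.*

*The constant $C$ and the range of $\delta$ depend only on $F,c_L,\bar c,v,\alpha$.*

**Proof.** *Step 1: Construction.* Choose a smooth $\varphi:[0,1]\to[0,1]$ that equals one on $[3\alpha,1-3\alpha]$ and zero outside $(2\alpha,1-2\alpha)$. Set
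$$\psi=\mathrm{id}+\delta\varphi,\qquad p=\frac{\bar cL}{G(3\alpha)}\,\delta.$$
Take $\delta\le\alpha$ small enough that $p\le1/2$ and $\psi'\ge1/2$. Then $\zeta_1=\mathrm{id}+(1-p)\delta\varphi$, while $\zeta_0\le\mathrm{id}$ and $\|\zeta_0-\mathrm{id}\|_{C^1}\le C\delta^2$. Both maps are increasing and equal the identity on $[0,2\alpha]$. The integral bound in (a) follows.

Let $\bar G(q,x)=\sum_kp_kG(q,\zeta_k(x))$. It is nondecreasing in $x$, and
$$|\bar G(q,x)-G(q,x)|+|\partial_x\bar G(q,x)-F_2(q,x)|\le C\delta^2.$$
For $s=x-q>0$ and $\chi=\mathbf 1\{x>2\alpha\}$, we therefore have
$$\bar G(q,x)-\bar G(q,q)\le F(q,x)-F(q,q)+C_1\delta^2s\chi,\qquad d_0\ge d-C_1\delta^2s\chi.\tag{11}$$

Put $J=[4\alpha,1-4\alpha]$ and $K=2C_1(1+1/c_L)$. Define
$$g^\delta=g-\tfrac m2\delta\,\mathbf 1_J+K\delta^2\,\mathbf 1_{[\alpha,1]},\qquad\beta^\delta(q)=\max_{0\le x\le q}\int_x^qg^\delta.$$
Part (b) and the first bound in (c) follow directly.

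For the second bound in (c), an interval with $\int g>v$ has length at least $v/\|g\|_\infty$. At most $8\alpha\le v/(2\|g\|_\infty)$ of that length lies outside $J$. On such an interval, $\int g^\delta\le\int g-a\delta+K\delta^2$. On every other interval, $\int g^\delta\le v+K\delta^2$.

*Step 2: Incentives.* Assume (P), and fix $x>q$. If $x>2\alpha$, at least half of $[q,x]$ lies in $[\alpha,1]$. Combining (10), (11), and $\beta^\delta(x)-\beta^\delta(q)\ge\int_q^xg^\delta$ gives
$$\beta^\delta(x)-\beta^\delta(q)+d_0\ge\frac{\bar G(q,x)-\bar G(q,q)}{c_L}+\frac m2\Big(s^2-\delta\,\big|[q,x]\cap J\big|\Big).\tag{12}$$
The function $u_c(q,x,\cdot)$ is piecewise linear with breakpoints $d_0\le d_1$, and it decreases after $d_1$. At $r=0$ it is nonpositive, hence at most $u_c(q)$.

Suppose first that $s\ge\delta$ or that $[q,x]$ misses $J$. The last term of (12) is then nonnegative. Since $c\ge c_L$, for all $r\ge d_0$ we have
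$$u_c(q,x,r)\le\bar G(q,x)-c(\beta^\delta(x)+d_0)\le u_c(q).$$
Linearity on $[0,d_0]$ covers the remaining values of $r$.

Otherwise, $s<\delta$ and $q,x\in[3\alpha,1-3\alpha]$. Since $d_1\le L\delta$, the slope of $u_c(q,x,\cdot)$ on $[0,d_1]$ is at least
$$\frac{p\,G(q,\zeta_1(x))}{d_1}-c\ge\frac{p\,G(3\alpha)}{L\delta}-\bar c=0.$$
The maximum is therefore attained at $d_1$. Moreover,
$$d_1-d_0\ge ms\big(\zeta_1(x)-\zeta_0(x)\big)\ge\tfrac m2\delta s.$$
Adding this to (12) offsets its negative term and gives $u_c(q,x,d_1)\le u_c(q)$. ∎

**Proof of Theorem 3.** *Part (i).* Inequality (2) with $c_1=c_2=c_L$ gives $\mathcal B_*(\rho_0)\ge\int\beta_*-C\rho_0^{1/3}$.

For the reverse bound, apply Lemma 4 with $v=\frac12\max\beta_*>0$ and $\bar c=c_H$. Condition (P) holds for $q\le\alpha$ by (b). For $q>\alpha$ and small $\delta$, parts (b) and (c) give
$$u_c(q)\ge(1-c_H/c_*)\,G(\alpha)-C\delta^2\ge0.$$
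By Lemma 3, the pair $(C\delta^3,\int\beta^\delta)$ is attainable.

The set $\{\beta_*>3v/2\}$ has positive measure. Hence (c) gives $\int\beta^\delta\le\int\beta_*-a'\delta$ for some $a'>0$ and all small $\delta$. Take $\delta=(\rho_0/C)^{1/3}$.

*Part (ii).* By assumption, $\beta_*/G$ attains its supremum $1/c_*$ at some $q_*>0$. Inequality (3) with $c_1=c_L$ and $c_2=c_H$ gives
$$G(q_*)\Big(\frac1{c_*}-\frac1{c_H}\Big)\le C\rho_*^{1/3}.$$
This is the lower bound.

For the upper bound, choose $q_0\in(0,1)$ and $\hat c>c_*$ such that $\hat c\,\beta_*\le G$ on $[0,q_0]$. Put $\bar c=(c_*+\hat c)/2$, and consider $c_H\in(c_*,\bar c]$. Apply Lemma 4 with $v=G(q_0)/(2c_*)$, $\alpha\le q_0$, and
$$\delta=\frac{2L(c_H-c_*)}{a\,c_*^2}.$$
We verify (P) when $c_H-c_*$ is small.

- For $q\le\alpha$, it follows from (b).
- For $\alpha<q\le q_0$, we have $u_c(q)\ge(1-\bar c/\hat c)\,G(\alpha)-C\delta^2\ge0$.
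- For $q>q_0$ and $a\delta\le v$, both $v$ and $\beta_*(q)-a\delta$ are at most $G(q)/c_*-a\delta$. Parts (b) and (c) then give
$$u_c(q)\ge u_{c_H}(q)\ge c_*a\delta-\frac{L(c_H-c_*)}{c_*}-C\delta^2=\frac{c_*a\delta}2-C\delta^2\ge0.$$

Lemmas 3 and 4 now yield $\rho_*\le C\delta^3=\mathcal O((c_H-c_*)^3)$. ∎
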